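# Higher-Order Symmetric Duality and Solution Bounds for Quasiconvex–Quasiconcave Polynomials Over Polyhedra

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $f(x,y)$ be a polynomial that is quasiconvex in $x$ and quasiconcave in $y$ on the whole space, and let $x$ and $y$ range over nonempty, possibly unbounded, polyhedra. We prove that $\inf\sup f=\sup\inf f$ unless the two sides are $+\infty$ and $-\infty$, and that a saddle point exists whenever either side is finite. Consequently a mixed type higher-order symmetric dual pair over polyhedral cones, with one such kernel and one convex–concave polynomial kernel, obeys the duality theorem of linear programming. No Hessian condition or constraint qualification is needed. For rational data with exponents written in unary, we show that if a saddle point exists, then one has singly exponential norm. Existence can be decided, and the value approximated to any number of digits, in polynomial time. Neither the degree nor the dimension is fixed.**

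***Index Terms*—Higher-order symmetric duality, minimax theorem, quasiconvex polynomials, solution bounds, polynomial time.**

## I. INTRODUCTION

Dantzig, Eisenberg and Cottle [1] associated a symmetric pair of dual programs with a convex–concave kernel $f(x,y)$. Bazaraa and Goode [2] replaced the orthants by cones, and Mond and Weir [3] gave a pair suited to pseudoconvex–pseudoconcave kernels. Following Mangasarian's work on higher-order duals [4], Verma, Mathur and Gulati [5] combined a Mond–Weir block and a Wolfe block in one higher-order pair over cones, citing computation as the motive.

The model for this theory is linear programming. There, feasibility of both programs already gives optimal solutions with equal values, and these can be computed efficiently. Cottle [6] obtained an unconditional symmetric duality theorem for convex quadratic programs. The nonlinear theorems of [1] and [5] are conditional: they start from an optimal solution and require a definite Hessian at that point. Sion's minimax theorem [7] needs no such condition, but it needs a compact set, and so does not apply to a pair of nontrivial cones.

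More is known for minimization. Bank and Mandel [8] and Belousov and Klatte [9] proved attainment theorems for quasiconvex and convex polynomials. Heinz [10] treated quasiconvex polynomial integer programs, with bounds that are exponential in the dimension. Recently, Slot, Steurer and Wiedmer [11] showed that a convex polynomial bounded below on a polyhedron has a minimizer of singly exponential norm. This gave the first polynomial-time algorithm for convex polynomial programming. Their proof builds a quadratic minorant from the positive semidefinite Hessian, which is not available under quasiconvexity.

This paper treats polynomials that are quasiconvex–quasiconcave on the whole space, under polyhedral constraints. We prove three main results:

1. Sion's theorem holds without compactness, apart from the doubly infeasible case, and a finite value is attained at a saddle point (Theorem 4.2).
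2. For rational data, if a saddle point exists, then one has singly exponential norm (Theorem 5.1).
3. For rational data, existence can be decided and the value approximated in polynomial time (Theorem 5.2).

The first result yields strong, converse and self duality for a mixed type pair. The other two extend the solution bound and the algorithm of [11] from convex to quasiconvex polynomials, and from minimization to minimax problems. To our knowledge they are new even for minimization. The main tools are a filtration of the space by the degree of $f$ along lines, and Minkowski's convex body theorem, which controls all levels of the filtration at once.

## II. PREREQUISITES

We write $|\cdot|$ for the Euclidean norm, $\operatorname{rec}P$ for the recession cone of $P$, and $C^*=\{z: z^Tx\le 0\ \text{for all } x\in C\}$. A form is a homogeneous polynomial. A function is quasiconvex if its sublevel sets are convex, and quasiconcave if its negative is quasiconvex. Both properties pass to pointwise limits.

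**Definition 2.1** A real polynomial $f$ on $R^n\times R^m$ is a *Sion kernel* if $f(\cdot,y)$ is quasiconvex on $R^n$ for every $y\in R^m$, and $f(x,\cdot)$ is quasiconcave on $R^m$ for every $x\in R^n$.

If $f$ is a Sion kernel, so is $f^\#(y,x)=-f(x,y)$. The words "by symmetry" refer to this exchange. For nonempty polyhedra $P\subseteq R^n$ and $Q\subseteq R^m$, put

$$\overline\vartheta=\inf_{x\in P}\sup_{y\in Q}f(x,y),\qquad \underline\vartheta=\sup_{y\in Q}\inf_{x\in P}f(x,y).$$

Always $\underline\vartheta\le\overline\vartheta$. A saddle point is a pair $(\bar x,\bar y)\in P\times Q$ with $f(\bar x,y)\le f(x,\bar y)$ for all $(x,y)\in P\times Q$.

We use the following known results.

**(R1)** [12] A quasiconvex polynomial of odd degree equals $h(\xi^Tx)$, where $h$ is a strictly increasing univariate polynomial. A quasiconvex form of positive even degree is convex. Such a form is therefore nonnegative, and its zero set is a subspace along which it is invariant.

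The top form of a quasiconvex polynomial is a limit of rescalings, so it is quasiconvex. Hence a nonconstant univariate quasiconvex polynomial is either strictly monotone, or of even degree with positive leading coefficient. Also, a polynomial that is both quasiconvex and quasiconcave is constant or of odd degree.

**(R2)** [7] For a Sion kernel, $\underline\vartheta=\overline\vartheta$ if $P$ or $Q$ is bounded.

**(R3)** [13, Theorem 21.5] Consider a family consisting of a polyhedron and closed convex sets $A_i$, in which every finite subfamily has a common point. Suppose every $A_i$ is invariant along each recession direction common to the whole family. Then the whole family has a common point.

**(R4)** [13, Theorem 20.2] If a nonempty polyhedron $Q$ is disjoint from a nonempty relatively open convex set $\Omega$, then some affine function is nonpositive on $Q$ and positive on $\Omega$.

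The gradient of a quasiconvex polynomial may vanish at a point that is not a minimizer. We therefore use the first nonvanishing derivative, an idea also found in the higher-order pseudoconvexity of Ginchev and Ivanov [14].

**Definition 2.2** Let $q$ be a nonconstant quasiconvex polynomial. Let $H$ be the lowest nonzero homogeneous part of $p\mapsto q(x+p)-q(x)$, and let $j$ be its degree. The form $H$ is quasiconvex, being a limit of rescalings. If $j$ is odd, then $H(p)=(\xi^Tp)^j$ by (R1), and we put $Dq(x)=\xi$. If $j$ is even, or if $q$ is constant, we put $Dq(x)=0$. For quasiconcave $q$ we put $Dq=-D(-q)$.

Thus $Dq=\nabla q$ wherever $\nabla q\ne0$, and everywhere if $q$ is pseudoconvex. For odd $j$ and $\xi_i\neq0$, the vector

$$\nabla\partial_i^{\,j-1}(\xi^Tp)^j=j!\,\xi_i^{\,j-1}\xi \tag{2.1}$$

is a positive multiple of $\xi$.

**Lemma 2.1** Let $q$ be a quasiconvex polynomial. If $Dq(x)^T(u-x)\ge0$, then $q(u)\ge q(x)$. A point $x$ of a convex set $C$ minimizes $q$ on $C$ if and only if $Dq(x)^T(u-x)\ge0$ for all $u\in C$.

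*Proof:* Suppose $q(u)<q(x)$. For all $u'$ near $u$ we have $q\le q(x)$ on the segment $[x,u']$, so $H(u'-x)\le0$. A nonzero nonnegative form cannot vanish on an open set. Hence $j$ is odd and $\xi^T(u'-x)\le0$ for all $u'$ near $u$, which gives $\xi^T(u-x)<0$.

Conversely, if $Dq(x)^T(u-x)<0$, then $q(x+s(u-x))<q(x)$ for small $s>0$. ∎

## III. HIGHER-ORDER MIXED TYPE SYMMETRIC DUALITY

Let $f^1(x^1,y^1)$ be a Sion kernel, and let $f^2(x^2,y^2)$ be a polynomial that is convex–concave on the whole space. Let $C_1,C_2,C_3,C_4$ be polyhedral cones in the spaces of $x^1,x^2,y^1,y^2$, respectively. Either block may be absent.

**Primal Problem (MP):** Minimize

$$L(x,y)=f^1(x^1,y^1)+f^2(x^2,y^2)-(y^2)^T\nabla_yf^2(x^2,y^2)$$

subject to

$$D_yf^1(x^1,y^1)\in C_3^*,\qquad (y^1)^TD_yf^1(x^1,y^1)\ge0, \tag{3.1}$$

$$\nabla_yf^2(x^2,y^2)\in C_4^*,\qquad x^1\in C_1,\quad x^2\in C_2. \tag{3.2}$$

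**Dual Problem (MD):** Maximize

$$M(u,v)=f^1(u^1,v^1)+f^2(u^2,v^2)-(u^2)^T\nabla_xf^2(u^2,v^2)$$

subject to

$$-D_xf^1(u^1,v^1)\in C_1^*,\qquad (u^1)^TD_xf^1(u^1,v^1)\le0, \tag{3.3}$$

$$-\nabla_xf^2(u^2,v^2)\in C_2^*,\qquad v^1\in C_3,\quad v^2\in C_4. \tag{3.4}$$

The higher derivatives are needed. Take the single block $f^1=x^3+y^3$ with $C_1=C_3=R$. If $D$ were replaced by $\nabla$, the points $(x,y)=(-1,0)$ and $(u,v)=(0,1)$ would be feasible and would violate weak duality.

## IV. DUALITY THEOREMS

**Theorem 4.1 (Weak Duality).** If $(x,y)$ is feasible for (MP) and $(u,v)$ is feasible for (MD), then $L(x,y)\ge M(u,v)$.

*Proof:* Let $v^1\in C_3$ and $v^2\in C_4$. By (3.1), Lemma 2.1, (3.2) and concavity,

$$f^1(x^1,v^1)\le f^1(x^1,y^1),\qquad f^2(x^2,v^2)\le f^2(x^2,y^2)-(y^2)^T\nabla_yf^2(x^2,y^2). \tag{4.1}$$

Thus $L(x,y)\ge f^1(x^1,v^1)+f^2(x^2,v^2)$. By symmetry this sum is at least $M(u,v)$. ∎

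For strong duality we need to know how a Sion kernel $f$ behaves along lines. Let $d\ge2$ bound its degree, and for $0\le j\le d$ put

$$V_j=\{v\in R^n:\ \deg_t f(x+tv,y)\le j\ \text{ for all }x,y\}.$$

Let $\kappa$ be the largest odd $j$ with $V_j\ne V_{j-1}$, or $\kappa=0$ if there is none. Put $W=V_\kappa$. Let $F_j$ be the homogeneous part of degree $j$ of $f(\cdot,0)$. For $w\in W$, let $c(w,y)$ be the coefficient of $t^\kappa$ in $f(tw,y)$ if $\kappa$ is odd, and let $c=0$ if $\kappa=0$.

**Lemma 4.1** Each $V_j$ is a subspace, and the following hold.

(a) Let $j\ge2$ be even and $v\in V_j$. The coefficient of $t^j$ in $f(x+tv,y)$ is $F_j(v)$ for all $x,y$. On $V_j$ the form $F_j$ is convex, with zero set $V_{j-1}$. In particular, if $v\notin W$, then $f(x+tv,y)\to+\infty$ as $|t|\to\infty$.

(b) For $w\in W$, the polynomial $c(w,\cdot)$ is constant or equals $h(\xi^Ty)$, with $\xi\neq0$ and $h$ strictly increasing.

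(c) If $\kappa$ is odd, then $c(w,y)$ is the coefficient of $t^\kappa$ in $f(x+tw,y)$ for every $x$, and $c(w,y)=\beta_y(w)^\kappa$ for a linear form $\beta_y$ on $W$. If $\kappa=0$, put $\beta_y=0$. For all $x,y$ and $w\in W$, the polynomial $t\mapsto f(x+tw,y)$ is strictly increasing, constant or strictly decreasing according as $\beta_y(w)$ is positive, zero or negative.

*Proof:* For $u,v\in V_j$,

$$f(x+t(u+v),y)\le\max\{f(x+2tu,y),f(x+2tv,y)\}=O(|t|^j).$$

A univariate quasiconvex polynomial of degree $r\ge1$ grows like a positive multiple of $|t|^r$ in at least one direction. Hence $u+v\in V_j$, and $V_j$ is a subspace.

Fix $j\ge1$, $v\in V_j$ and $y$. Let $a(x)$ be the coefficient of $t^j$ in $f(x+tv,y)$. Given $x,x'$ and $0<\theta<1$, write

$$x+tv=(1-\theta)\Big(x'+\frac{tv}{1-\theta}\Big)+\theta x'',$$

where $x''$ does not depend on $t$. Apply quasiconvexity, divide by $t^j$, and let $t\to\infty$ and then $\theta\to0$. This gives $a(x)\le\max\{a(x'),0\}$, so the positive part of $a$ is constant. If $j$ is even, then $a\ge0$. If $j$ is odd, the same argument applies to $-v$. In both cases $a$ does not depend on $x$. As a function of $y$, it is a limit of quasiconcave functions.

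For even $j$ this function of $y$ is a nonnegative quasiconcave polynomial, so it is constant. It therefore equals $F_j(v)$. On $V_j$ we have $F_j(v)=\lim_{t\to\infty} f(tv,0)/t^j$, so $F_j$ is quasiconvex there, and convex by (R1). If $v\notin W$, the least $j$ with $v\in V_j$ is even and positive. This proves (a).

Parts (b) and (c) are trivial for $\kappa=0$, so let $\kappa$ be odd. Both $c(w,\cdot)$ and $c(-w,\cdot)=-c(w,\cdot)$ are quasiconcave. Now (R1) gives (b).

The set of $y$ with $c(\cdot,y)\not\equiv0$ on $W$ is dense, because $V_\kappa\neq V_{\kappa-1}$. For such $y$, the polynomial $w\mapsto f(x+w,y)$ on $W$ has odd degree $\kappa$ and top form $c(\cdot,y)$. So (c) follows from (R1).

For any other $y$, put $\beta_y=0$. We must show that $f(x+tw,y)$ is constant in $t$. If $c(w,\cdot)\equiv0$, this holds for a dense set of $y$, hence for all $y$. Otherwise, by (b), $y$ is a limit of points where $c(w,\cdot)>0$ and also of points where $c(w,\cdot)<0$. Then $f(x+tw,y)$ is both nondecreasing and nonincreasing in $t$. ∎

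Let $Z\subseteq R^m$ be the subspace that plays the role of $W$ for $f^\#$. Applied to $f^\#$, the lemma shows that if $f(x,\cdot)$ is constant on one line, then it is constant on every parallel line.

**Theorem 4.2 (Minimax Theorem).** Let $f$ be a Sion kernel, and let $P,Q$ be nonempty polyhedra. Then $\underline\vartheta=\overline\vartheta$, unless $\underline\vartheta=-\infty$ and $\overline\vartheta=+\infty$. If either value is finite, then $f$ has a saddle point on $P\times Q$.

*Proof:* It suffices to prove the following claim and to apply it to both $f$ and $f^\#$.

*Claim.* If $\overline\vartheta<+\infty$ and $\alpha\ge\underline\vartheta$ is real, then some $x\in P$ satisfies $f(x,y)\le\alpha$ for all $y\in Q$.

We use induction on $\dim Q$. The use of recession directions follows the pattern of the attainment proofs in [8], [9].

Consider the family consisting of $P$ and the sets

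$$A(y,\varepsilon)=\{x\in R^n:f(x,y)\le\alpha+\varepsilon\},\qquad y\in Q,\ \varepsilon>0.$$

Every finite subfamily has a common point, by (R2) applied to $P$ and the convex hull of finitely many points of $Q$. By Lemma 4.1, a common recession direction $w$ lies in $W$ and satisfies $\beta_y(w)\le0$ on $Q$. If $\beta_y(w)=0$ on $Q$ for every such $w$, then (R3) proves the claim.

Otherwise, fix such a $w$ with $\beta_y(w)<0$ somewhere on $Q$, and put $Q'=\{y\in Q:\beta_y(w)=0\}$.

*Case 1: $Q'=\varnothing$.* This is the only case when $\dim Q=0$. Choose $x_0\in P$ with $f(x_0,\cdot)$ bounded above on $Q$, and put

$$B_t=\{y\in R^m:f(x_0+tw,y)\ge\alpha\},\qquad t\ge0.$$

The sets $Q\cap B_t$ decrease with $t$ and have empty intersection. Suppose all of them are nonempty, and let $z$ be a recession direction of $Q$ and of every $B_t$. On a ray in $Q\cap B_t$ with direction $z$, the polynomial $f(x_0+tw,\cdot)$ is bounded above and below, so it is constant. Hence $B_t$ is invariant along $z$. Now (R3) gives a common point, a contradiction. So $Q\cap B_t=\varnothing$ for some $t$, and $x_0+tw$ is the required point.

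*Case 2: $Q'\ne\varnothing$.* By Lemma 4.1(b), $\beta_y(w)$ has the sign of a nonconstant affine function $\ell(y)$. Let $\mathcal H=\{\ell=0\}$. Then $Q\subseteq\{\ell\le0\}$, and $Q'=Q\cap\mathcal H$ is a proper face of $Q$. The hypotheses of the claim hold for $P$ and $Q'$. By induction, some $x\in P$ satisfies $f(x,\cdot)\le\alpha$ on $Q'$.

The set $\Omega=\{y\in\mathcal H:f(x,y)>\alpha\}$ is convex, open in $\mathcal H$, and disjoint from $Q$. We choose $y^\circ$ with $\ell(y^\circ)=1$ such that no segment from $y^\circ$ to $Q$ meets $\Omega$. If $\Omega$ is empty, any such point will do. Otherwise take an affine function $a$ from (R4). Since $Q'\neq\varnothing$, the function $a$ is nonconstant on $\mathcal H$, hence also on $\{\ell=1\}$. Choose $y^\circ$ there with $a(y^\circ)\le0$.

Since $\beta_{y^\circ}(w)>0$, we have $f(x+tw,y^\circ)>\alpha$ for some $t\ge0$. Suppose that $f(x+tw,y)>\alpha$ for some $y\in Q$. The segment $[y^\circ,y]$ meets $\mathcal H$ at a point $y'$, and quasiconcavity gives

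$$f(x,y')=f(x+tw,y')>\alpha.$$

Thus $y'\in\Omega$, a contradiction. So $x+tw$ is the required point. ∎

**Theorem 4.3 (Strong Duality).** Suppose that (MP) is feasible and that $L$ is bounded below on its feasible set. Then some $(\bar x,\bar y)$ is optimal for both (MP) and (MD), and $L(\bar x,\bar y)=M(\bar x,\bar y)$. In particular, this holds whenever both programs are feasible.

*Proof:* The program (MP) separates into two blocks, and each is feasible and bounded below. Fix $x^i$ in its cone. By (4.1), the objective of block $i$ at a feasible point is at least the supremum of $f^i(x^i,\cdot)$ over $C_{i+2}$.

If this supremum is finite, it is attained at some $y^i$, by Theorem 4.2 with $P=\{x^i\}$. By Lemma 2.1, $D_yf^i(x^i,y^i)$ lies in $C_{i+2}^*$ and is orthogonal to $y^i$. Since $D_yf^2=\nabla_yf^2$, the point $(x^i,y^i)$ is feasible for its block, and its objective equals the supremum.

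Hence the value of block $i$ is $\inf\sup f^i$, and this is finite. Theorem 4.2 gives a saddle point $(\bar x^i,\bar y^i)$. By Lemma 2.1 these points satisfy (3.1)–(3.4), and both objectives equal $\sum_i f^i(\bar x^i,\bar y^i)$. Optimality follows from Theorem 4.1. ∎

**Theorem 4.4 (Converse Duality).** If (MD) is feasible and $M$ is bounded above on its feasible set, then the conclusion of Theorem 4.3 holds. Consequently, if exactly one of the two programs is feasible, it is unbounded.

*Proof:* Apply Theorem 4.3 to the kernels $(f^i)^\#$. ∎

**Theorem 4.5 (Self Duality).** Suppose that $f^i(x^i,y^i)=-f^i(y^i,x^i)$ and $C_i=C_{i+2}$ for $i=1,2$. If (MP) is feasible, then both programs have value $0$ and a common optimal solution of the form $(\bar x,\bar x)$.

*Proof:* In each block, $\overline\vartheta<+\infty$ by (4.1), and $\underline\vartheta=-\overline\vartheta$. By Theorem 4.2 both values are $0$, and some $\bar x^i\in C_i$ has $f^i(\bar x^i,\cdot)\le0$ on $C_i$. By skew symmetry, $(\bar x^i,\bar x^i)$ is a saddle point. Conclude as in Theorem 4.3. ∎

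## V. SOLUTION BOUNDS AND COMPUTATION

In this section $f$ is a Sion kernel with rational coefficients, and $P,Q$ are nonempty polyhedra given by rational inequalities. As in [11], $f$ is given by its nonzero terms, with coefficients in binary and exponents in unary. Let $N\ge n+m+d$ be the total input length. The algorithm does not check that $f$ is a Sion kernel, since recognizing quasiconvexity is NP-hard [12].

**Theorem 5.1 (Solution Bound).** There is a universal polynomial $p$ such that, if $f$ has a saddle point on $P\times Q$, then it has one of norm at most $2^{p(N)}$.

**Theorem 5.2 (Polynomial Time).** One can decide, in deterministic time polynomial in $N$, whether $\overline\vartheta<+\infty$ and whether $\underline\vartheta>-\infty$. This decides whether a saddle point exists.

Suppose one exists, with value $\vartheta$, and let $\varepsilon,\rho>0$ be rational. In time polynomial in $N$ and the bit lengths of $\varepsilon$ and $\rho$, one can compute rational $\tilde x\in P$ and $\tilde y\in Q$ such that $|f(\tilde x,\tilde y)-\vartheta|\le\varepsilon$ and

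$$f(\tilde x,y)-\varepsilon\le\vartheta\le f(x,\tilde y)+\varepsilon\qquad\text{for all }x\in P,\ y\in Q\text{ with }|x|,|y|\le\rho.$$

After clearing denominators, we assume that all data are integers. We call a real number, vector or matrix *moderate* if its entries are at most $2^{p(N)}$ in absolute value, for a polynomial $p$ independent of the instance. In each lemma, the polynomial in the conclusion depends only on the polynomials in the hypotheses. The lemmas are composed only a fixed number of times.

We need three more standard facts.

**(R5)** [15, Chapter 10] Consider a solvable finite system of linear inequalities in at most $N$ unknowns, with a moderate integer matrix and a real right-hand side $b$. By Cramer's rule, every nonempty face of its solution set contains a point of norm at most $\mu\|b\|_\infty$, with $\mu$ moderate. A cone defined by such a matrix has finitely many moderate integer generators.

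**(R6)** (Minkowski; see [16]) Let $\Lambda$ be a lattice of rank $r$. An open symmetric convex set in its span that contains no nonzero lattice point has volume at most $2^r\det\Lambda$. Also, $\Lambda$ has $r$ independent vectors whose norms have product at most $r^{r/2}\det\Lambda$.

**(R7)** Let $h$ be a nonconstant monotone polynomial of degree at most $d$, with leading coefficient $a$ and root $b$. Chebyshev's bound for monic polynomials gives $|h(b\pm\delta)|\ge|a|(\delta/4)^d$ for $0<\delta\le1$.

Let $J$ be the set of $j>\kappa$ with $V_j\ne V_{j-1}$. All its members are even. For $j\in J$ put $U_j=V_j\cap V_{j-1}^\perp$. Then $W^\perp$ is the orthogonal sum of the $U_j$. Let $\Pi$ be the orthogonal projection onto $W^\perp$.

Estimating the subspaces $V_j$ one after another by linear algebra could multiply the bit length at each of the $d$ levels. The next lemma avoids this loss.

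**Lemma 5.1** The subspace $W$ has a basis of moderate integer vectors. There is a moderate $\mu$ such that $F_j(v)\ge|v|^j/\mu$ for all $j\in J$ and $v\in U_j$.

*Proof:* We may assume $J\neq\varnothing$. For $j\in J$, Lemma 4.1(a) and (R1) give

$$V_{j-1}=\{v\in V_j:\ v^T\nabla F_j(u)=0\ \text{ for all }u\in V_j\}.$$

By descending induction from $V_d=R^n$, every $V_j$ with $j\ge\kappa$ is rational. Let $\Lambda_j$ be the lattice of integer points in $V_j$.

For $j\in J$, the projection of $\Lambda_j$ onto $U_j$ is a lattice of determinant $\det\Lambda_j/\det\Lambda_{j-1}$. On $V_j$ the form $F_j$ is invariant along $V_{j-1}$. It therefore takes positive integer values at the nonzero points of the projected lattice. So (R6) applies to the symmetric convex set $B_j=\{v\in U_j:F_j(v)<1\}$.

The determinants telescope. For the product $B\subseteq W^\perp$ of the sets $B_j$ we obtain

$$\operatorname{vol}(B)\,\det\Lambda_\kappa\le2^n .$$

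The set $B$ contains a ball about the origin whose radius has moderate reciprocal, because the coefficients of $f$ are moderate. Hence $\det\Lambda_\kappa$ is moderate. Nonzero integer vectors have norm at least one, so (R6) gives the basis of $W$.

Also $\det\Lambda_\kappa\ge1$, so $\operatorname{vol}(B)\le2^n$. If $v\in B$, then $B$ contains the convex hull of $v$ and the ball, and so $|v|$ is moderate. The bound on $F_j$ follows by homogeneity. ∎

**Lemma 5.2** Let $y\in R^m$ and $\alpha\in R$ be moderate, and suppose that $\beta_y\ge0$ on $W\cap\operatorname{rec}P$. If $x\in P$ and $f(x,y)\le\alpha$, then there is a moderate $x'\in P\cap(x+W)$ with $f(x',y)\le f(x,y)$. In particular, $\Pi x$ is moderate.

*Proof:* The affine function $u\mapsto\beta_y(u-x)$ is bounded below on the polyhedron $P\cap(x+W)$. By Lemma 5.1 and (R5), it has a minimizer $x'$ whose norm is at most a moderate multiple of $1+|\Pi x|$. By Lemma 4.1(c), $f(x',y)\le f(x,y)$. It remains to bound $\Pi x$.

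Choose a moderate $a\in P$. Put $q(v)=f(a+v,y)$ and $r=|\Pi(x'-a)|$. We may assume $r\ge1$, and we put $u=(x'-a)/r$. By quasiconvexity and Lemmas 4.1 and 5.1, there is a moderate $\mu\ge1$ such that $|u|\le\mu$ and

$$q(tu)\le\mu\qquad(0\le t\le r), \tag{5.1}$$

$$q(v)\le\mu\max\{1,|v|\}^j\qquad(v\in V_j), \tag{5.2}$$

$$q(v)\ge|v|^j/\mu-\mu\max\{1,|v|\}^{j-1}\qquad(j\in J,\ v\in U_j). \tag{5.3}$$

Define the moderate numbers

$$\Gamma=(3\mu^2d^d)^d,\qquad t_0=\Gamma(d\mu)^d,\qquad t_1=t_0\Gamma^{d^2}.$$

We show that $r<t_1$. Suppose that $r\ge t_1$.

Write $u=u_\kappa+\sum_{j\in J}u_j$, with $u_\kappa\in W$ and $u_j\in U_j$. Put $\omega(t)=\max_{j\in J}|tu_j|^j$. Since $|\Pi u|=1$, some $j\in J$ has $|u_j|\ge1/d$. Hence for $t\ge t_0$,

$$\omega(t)\ge(t/d)^{\kappa+1}\ge\Gamma(\mu t)^\kappa\ge\Gamma. \tag{5.4}$$

Take distinct $i,j\in J$ with $u_i,u_j\neq0$. The values of $\log t$ for which $|tu_i|^i/|tu_j|^j$ lies in $[\Gamma^{-1},\Gamma]$ form an interval of length at most $2\log\Gamma$. There are fewer than $d^2/2$ pairs, so some $t\in[t_0,t_1]$ avoids all these intervals.

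Fix this $t$, and let $k\in J$ attain $\omega=\omega(t)$. By the choice of $t$, (5.2) and (5.4),

$$q(-tu_j)\le\mu\omega/\Gamma\qquad\text{for all }j\in J\cup\{\kappa\},\ j\ne k.$$

By (5.1) and (5.4), $q(tu)$ satisfies the same bound. The average of $tu$ and these points $-tu_j$ is $v=tu_k/(|J|+1)$. Quasiconvexity therefore gives

$$q(v)\le\frac{\mu\omega}{\Gamma}\le\frac{\omega}{3\mu d^d}.$$

On the other hand, $|J|+1\le d$ and $|tu_k|\ge\Gamma^{1/d}$. So (5.3) gives

$$q(v)\ge\frac{\omega}{\mu d^d}-\frac{\mu\omega}{\Gamma^{1/d}}=\frac{2\omega}{3\mu d^d},$$

a contradiction. ∎

**Lemma 5.3** Let $w\in W$ be a moderate integer vector. Then $c(w,\cdot)$ is an integer constant, or $c(w,y)=h(\xi^Ty)$, where

- $\xi$ is a nonzero moderate integer vector;
- $h$ is strictly increasing, and its leading coefficient has moderate reciprocal;
- the real root $b$ of $h$ is moderate, and is a root of a nonzero polynomial of degree at most $d$ with moderate integer coefficients.

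In the second case, $\beta_y(w)$ has the sign of $\xi^Ty-b$.

*Proof:* The polynomial $c(w,\cdot)$ has moderate integer coefficients. If it is nonconstant, Lemma 4.1(b) applies, and (2.1) applied to its top form gives a moderate integer choice of $\xi$.

Choose $i$ with $\xi_i\ne0$. Restricting $c(w,\cdot)$ to the $i$th coordinate axis shows that $h(\xi_is)$ is a polynomial in $s$ with moderate integer coefficients. So $\xi_i^{\,d}h$ has moderate integer coefficients, and the remaining assertions follow. ∎

By Lemma 5.1 and (R5), the cone $W\cap\operatorname{rec}P$ has a finite set $\mathcal G$ of moderate integer generators. Put

$$Q_0=\{y\in Q:\ \beta_y(w)\ge0\ \text{ for all }w\in\mathcal G\}.$$

**Lemma 5.4**

(a) If $Q_0\ne\varnothing$, then $Q_0$ contains a moderate point $y_0$, and $\inf_Pf(\cdot,y_0)$ is finite and moderate.

(b) If $Q_0=\varnothing$, then there is a moderate $\mu$ such that every $y\in Q$ satisfies $c(w,y)\le-1/\mu$ for some $w\in\mathcal G$.

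In particular, $\underline\vartheta>-\infty$ if and only if $Q_0\ne\varnothing$.

*Proof:* (a) Lemma 5.3 and (R5) give $y_0$. Apply Lemma 5.2 with $\alpha=f(a,y_0)$, where $a\in P$ is moderate.

(b) If some $c(w,\cdot)$ with $w\in\mathcal G$ is a negative constant, it is at most $-1$ and we are done. Otherwise $Q_0$ is cut out of $Q$ by the inequalities $\xi_w^Ty\ge b_w$ of Lemma 5.3. By (R7), it suffices to find $\delta>0$, with $1/\delta$ moderate, such that every $y\in Q$ violates one of these inequalities by at least $\delta$.

Suppose first that all $\xi_w$ are parallel, and let $\xi$ be one of them. Each inequality restricts $\xi^Ty$ to a closed half-line, and $Q$ restricts it to a closed interval. These sets have empty intersection, so two of them are disjoint. Their facing endpoints are distinct roots of polynomials of degree at most $d$ with moderate integer coefficients. By Liouville's inequality [17, Appendix A], the distance between these endpoints has moderate reciprocal. This gives $\delta$.

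Now suppose that $\xi_w$ and $\xi_{w'}$ are not parallel. By Lemma 4.1, the identity $\beta_y(w)+\beta_y(w')=\beta_y(w+w')$ reads

$$\phi_1(\xi_w^Ty)+\phi_2(\xi_{w'}^Ty)=\phi_3(\zeta^Ty),$$

where the $\phi_i$ are continuous and strictly increasing. The vector $\zeta$ must be a combination of $\xi_w$ and $\xi_{w'}$ with both coefficients nonzero. After rescaling the arguments, the identity becomes Pexider's equation $\phi_1(s)+\phi_2(t)=\phi_3(s+t)$, whose continuous solutions are affine.

Every normal in the system fails to be parallel to at least one of $\xi_w$ and $\xi_{w'}$. So the same argument shows that each polynomial $h$ in the system is a multiple of $(s-b)^\kappa$. Its root $b$ is then a quotient of moderate integers. The linear program

$$\min\{\delta:\ y\in Q,\ \ b_w-\xi_w^Ty\le\delta\ \text{ for all }w\}$$

has a positive value. By Cramer's rule, this value has a moderate denominator. ∎

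*Proof of Theorem 5.1:* Let $(x^*,y^*)$ be a saddle point, with value $\vartheta$. We construct a moderate $\bar x\in P$ with $\max_Qf(\bar x,\cdot)=\vartheta$. By symmetry there is then a moderate $\bar y\in Q$ with $\min_Pf(\cdot,\bar y)=\vartheta$, and $(\bar x,\bar y)$ is a saddle point.

*Step 1: the components outside $W$ and $Z$.* Take $y_0$ from Lemma 5.4(a). Then $\vartheta\ge\inf_Pf(\cdot,y_0)$. With the symmetric bound, this shows that $\vartheta$ is moderate. Since $f(x^*,y_0)\le\vartheta$, Lemma 5.2 shows that $\Pi x^*$ is moderate. By symmetry, so is the projection of $y^*$ onto $Z^\perp$.

*Step 2: moderate reference points.* Let $\mathcal F$ be the smallest face of $P\cap(x^*+W)$ containing $x^*$, and let $\mathcal F'$ be the smallest face of $Q\cap(y^*+Z)$ containing $y^*$. Let $E\subseteq W$ be the direction space of $\mathcal F$. It is cut out of $W$ by the constraints active at $x^*$, so it has a moderate integer basis.

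The point $x^*$ is relatively interior to $\mathcal F$ and minimizes $f(\cdot,y^*)$ there. Hence $\beta_{y^*}=0$ on $E$. By symmetry, $f(x^*,\cdot)=\vartheta$ on $\mathcal F'$.

The set $\{y\in\mathcal F':\beta_y=0\text{ on }E\}$ contains $y^*$. By Step 1, Lemma 5.3 and (R5), it contains a moderate point $\hat y$. Likewise $\mathcal F$ contains a moderate point $\hat x$. Then $\hat y$ maximizes $f(x^*,\cdot)$ on $Q$, and

$$f(\hat x+e,\hat y)=f(x^*,\hat y)=\vartheta\qquad(e\in E). \tag{5.5}$$

*Step 3: linear conditions for optimality.* Let $g$ run through a finite set of moderate integer generators of the tangent cone of $Q$ at $\hat y$. Put

$$S_g=\{e\in E:\ f(\hat x+e,\hat y+sg)\le\vartheta\ \text{ for all }s\ge0\}.$$

By (5.5) and Lemma 2.1, $e\in S_g$ if and only if $D_yf(\hat x+e,\hat y)^Tg\le0$. So $\hat y$ maximizes $f(\hat x+e,\cdot)$ on $Q$ exactly when $e$ lies in every $S_g$. In particular, $x^*-\hat x$ lies in every $S_g$.

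We show that each $S_g$ is either $E$, or a half-space of $E$ with a moderate integer normal and a moderate right-hand side. Coordinates on $E$ refer to its moderate integer basis.

Let $E_g$ be the set of $e\in E$ for which $c(e,\cdot)$ is invariant along $g$. By Lemma 4.1(b), this means $c(e,g)=c(e,0)$. So $E_g$ is the kernel in $E$ of the linear form $\beta_g-\beta_0$. On $E_g$ we have $\beta_{\hat y+sg}=\beta_{\hat y}=0$ for every $s$. Hence $S_g$ is invariant under translation by $E_g$. If $E_g=E$, then $S_g=E$, because $S_g$ is nonempty.

Otherwise $E_g$ is a hyperplane of $E$, and $\kappa$ is odd. Regard $c(e,sg)$ as a polynomial in $s$ whose coefficients are forms on $E$. Its degree in $s$ is positive. Its leading coefficient is a nonzero form of degree $\kappa$ with moderate integer coefficients, and it vanishes on $E_g$. This form is a limit of $\kappa$th powers of linear forms, so by (R1) it is such a power. By (2.1), $E_g=\ker\lambda$ for a moderate integer linear form $\lambda$.

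Choose a basis vector $e_1\notin E_g$, changing its sign if necessary so that

$$\chi(s)=c(e_1,\hat y+sg)$$

is strictly increasing. Choose the sign of $\lambda$ so that $\lambda(e_1)>0$. We have $\chi(0)=0$. The leading coefficient of $\chi$ is the value at $g$ of the top form of $c(e_1,\cdot)$, so it is a nonzero integer. By (R7), $\chi(1)\ge4^{-d}$ and $\chi(-1)\le-4^{-d}$.

Put $\Phi(t,s)=f(\hat x+te_1,\hat y+sg)$. For $s>0$ this is increasing in $t$. So the set $I=\{t:te_1\in S_g\}$ is closed, and with any of its points it contains all smaller numbers.

The polynomials $\Phi(\cdot,\pm1)$ have odd degree $\kappa$, moderate coefficients, and leading coefficients $\chi(\pm1)$. Hence there is a moderate $T>0$ with

$$\Phi(T,1)>\vartheta,\qquad\Phi(-T,-1)>\vartheta.$$

The first inequality gives $T\notin I$. The second, together with $\Phi(-T,0)=\vartheta$ and quasiconcavity, gives $\Phi(-T,s)\le\vartheta$ for all $s\ge0$. So $-T\in I$. Therefore $I=(-\infty,t_g]$ with $|t_g|\le T$, and

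$$S_g=\{e\in E:\ \lambda(e)\le t_g\lambda(e_1)\}.$$

*Step 4: conclusion.* The conditions $\hat x+e\in P$ and $e\in S_g$ for all $g$ form a solvable linear system in $e$. Its matrix is a moderate integer matrix and its right-hand side is moderate. By (R5) it has a moderate solution $e$. Then $\bar x=\hat x+e$ satisfies $\max_Qf(\bar x,\cdot)=f(\bar x,\hat y)=\vartheta$. ∎

It remains to solve the problem on bounded sets. This is a standard use of the ellipsoid method, with cuts supplied by Lemma 2.1.

**Lemma 5.5** Let $X\subset R^n$ and $Y\subset R^m$ be nonempty rational polytopes, and let $\vartheta_0$ be the minimax value of $f$ on $X\times Y$. In time polynomial in the lengths of $f,X,Y$ and $\varepsilon$, one can find rational $\tilde x\in X$ and $\tilde y\in Y$ with

$$\max_Yf(\tilde x,\cdot)\le\vartheta_0+\varepsilon,\qquad\min_Xf(\cdot,\tilde y)\ge\vartheta_0-\varepsilon.$$

*Proof:* Let $q$ be a rational quasiconvex polynomial and $x$ a rational point. We first compute a rational positive multiple of $Dq(x)$. The zero set of the form $H$ in Definition 2.2 is a proper subspace, so it does not contain all coordinate vectors. Hence $j$ is the least positive order of a nonzero pure derivative $\partial_i^{\,j}q(x)$. If $j$ is odd, then $\nabla\partial_i^{\,j-1}q(x)$ is a positive multiple of $Dq(x)$, by (2.1). If $j$ is even, or if all pure derivatives vanish, then $Dq(x)=0$. All of this takes polynomial time.

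Next let $\phi$ be a function on $X$ with a known Lipschitz constant. Suppose that for each rational $x\in X$ we can compute a number $a(x)\ge\phi(x)-\delta$ and a vector $\xi(x)$ such that

$$u\in X,\quad\xi(x)^T(u-x)\ge0\quad\Longrightarrow\quad\phi(u)\ge a(x).$$

We show how to minimize $\phi$ within $2\delta$. Work in the affine hull of $X$. If $\xi(x)$ is orthogonal to it, return $x$. Run the central-cut ellipsoid method [18, Theorem 3.2.1], using a violated constraint at centers outside $X$, and $\xi(x)$ at centers $x\in X$.

Let $X'$ be a homothetic copy of $X$ about a minimizer, small enough that $\phi\le\min\phi+\delta$ on $X'$. A lower bound for its volume is known from the Lipschitz constant. After polynomially many steps the ellipsoid has smaller volume. So some $u\in X'$ has been cut off at a center $x\in X$, and $a(x)\le\min\phi+\delta$. The center in $X$ with the least value of $a$ is then within $2\delta$ of optimal.

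Apply this routine first on $Y$ to $-f(x,\cdot)$, with exact values and the cuts of Lemma 2.1. This gives an approximate maximizer $y(x)$. Apply it next on $X$ to $\phi(x)=\max_Yf(x,\cdot)$, with $a(x)=f(x,y(x))$ and $\xi(x)$ a positive multiple of $D_xf(x,y(x))$. The required implication holds by Lemma 2.1. This produces $\tilde x$. Symmetry and (R2) give $\tilde y$. ∎

*Proof of Theorem 5.2:* Write $P[r]$ and $Q[r]$ for the intersections of $P$ and $Q$ with the cube of half-side $r$ about the origin. Choose a moderate $r$ such that $Q[r]\neq\varnothing$ and such that, in case (a) of Lemma 5.4, $y_0\in Q[r]$ and $\inf_Pf(\cdot,y_0)\ge-r$. Let $a\in P$ be moderate.

In case (b), for every $y\in Q[r]$ there is $w\in\mathcal G$ such that the polynomial $t\mapsto f(a+tw,y)$ has moderate coefficients and leading coefficient at most $-1/\mu$. It falls below $-r-2$ at a moderate $t\ge0$.

So there is a moderate $r'$ such that the value of $f$ on $P[r']\times Q[r]$ is at least $-r$ in case (a), and at most $-r-2$ in case (b). Both $r$ and $r'$ can be taken to be fixed functions of $N$ of the form $2^{p(N)}$, so the algorithm need not compute $W$ or $\mathcal G$. Lemma 5.5 distinguishes the two cases, and so decides whether $\underline\vartheta>-\infty$. By symmetry we can decide whether $\overline\vartheta<+\infty$. By Theorem 4.2, a saddle point exists exactly when both hold.

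In that case take $r''=\max\{\rho,2^{p(N)}\}$, with $p$ from Theorem 5.1. The set $P[r'']\times Q[r'']$ contains a saddle point of the original problem, so its value is $\vartheta$. Lemma 5.5 gives $\tilde x$ and $\tilde y$. ∎

## VI. SPECIAL CASES

(a) If $f^1$ is absent and $f^2$ is biaffine or quadratic, Theorems 4.3 and 4.4 reduce to the duality theorems of linear and convex quadratic programming; see [6].

(b) If $f^1$ is pseudoconvex–pseudoconcave, then $D=\nabla$. The pair (MP), (MD) is then the pair of [5] with zero auxiliary functions and $p=r=0$, written with the usual sign conventions and without the sign restrictions on $y^2$ and $u^2$. The setting of [5] allows more general functions and cones. In the present setting no definiteness or nonvanishing hypothesis is needed. Theorems 5.1 and 5.2 apply to each block, so for rational data the feasibility of both programs can be decided, and their common value approximated, in polynomial time.

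(c) Take $m=0$. A rational polynomial that is quasiconvex on $R^n$ is either unbounded below on a given nonempty rational polyhedron, or has a minimizer there of norm at most $2^{p(N)}$. One can decide which holds, and find a feasible point within $\varepsilon$ of the minimum value, in polynomial time. For convex polynomials these are Theorem 1.1 and Corollary 1.2 of [11].

(d) Sion kernels are not covered by the theory of monotone operators. For $f=xy^3$, the field $G=(\partial_xf,-\partial_yf)$ is not even quasimonotone. Indeed, for $a=(0,\tfrac12)$ and $b=(1,1)$ we have $G(a)^T(b-a)=\tfrac18$ and $G(b)^T(b-a)=-\tfrac12$.

(e) The radius $\rho$ cannot be omitted from Theorem 5.2. For the Sion kernel $(x^3-2)y$ on $R\times R$, the supremum over $y$ is infinite at every rational $x$.

(f) Theorem 4.2 fails for analytic kernels. For $\arctan(y-x)$ on $R\times R$, the two values are $\pm\pi/2$.

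(g) Theorem 4.2 also fails if quasiconvexity is assumed only on $P$. Let $P=R^2_+$, $Q=R_+\times[0,1]$ and

$$f(x,y)=y_1x_1^3+y_2(1-x_1x_2).$$

This is linear in $y$. To see that it is quasiconvex in $x$ on $P$ for $y\in Q$, it suffices to consider the sets $\{x\in P:ax_1^3-x_1x_2\le b\}$ with $a\ge0$. Put $\psi(x_1)=ax_1^2-b/x_1$, so that $\psi''=2\psi/x_1^2$.

- For $b<0$, the set is the epigraph of the convex function $\psi$ on $x_1>0$.
- For $b>0$, it is the epigraph of $\max\{\psi,0\}$, extended by $0$ at $x_1=0$. This function is convex, because $\psi$ is increasing and is convex where it is nonnegative.
- For $b=0$, it is the intersection of the sets with $b>0$.

The supremum over $y$ equals $1$ if $x_1=0$, and $+\infty$ otherwise. The infimum over $x$ equals $0$ if $y_2=0$, and $-\infty$ otherwise. Thus $\overline\vartheta=1$ and $\underline\vartheta=0$.

## VII. CONCLUSION

For polynomials that are quasiconvex–quasiconcave on the whole space, symmetric duality over polyhedral cones behaves like linear programming duality. Feasibility of both programs gives optimal solutions with equal values. For rational data, some solution has singly exponential norm, and the value can be approximated in polynomial time.

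The algorithm approximates values. We have not shown that its output is close in distance to an exact saddle point, and we leave that question open.
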